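\documentclass[twocolumn,pre]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\defn}{\textit}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\mat}{\mathbf}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Localization and myopia in local spectral centralities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many centrality measures are leading eigenvectors of matrices built from the local structure of a network, and several such matrices have been designed to prevent localization. Here we determine what that goal costs. On undirected networks of bounded degree we consider every nonnegative matrix, symmetric or not, that is determined by neighborhoods of fixed radius and is irreducible within such neighborhoods. We prove that the resulting centralities fall into exactly three classes. In the first, attaching a subgraph of bounded size localizes the centrality of any network whose leading eigenvalue lies a fixed amount below a threshold, and there are arbitrarily large such networks. In the second, attaching $\Ord(\log n)$ nodes localizes the centrality of any $n$-node network that has an edge lying on a cycle but on no short cycle. In the third, which contains degree and PageRank, the centrality is myopic: the relative importance of two nodes is fixed, to any accuracy, by their neighborhoods out to a radius independent of the network. A measure of this kind can therefore escape localization on all networks only by ignoring their large-scale structure.
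\end{abstract}

\maketitle

\section{Introduction}
A centrality measure ranks the nodes of a network by importance. The degree does so using only what can be seen from the node itself. Eigenvector centrality~\cite{Bonacich}, the leading eigenvector of the adjacency matrix, lets each score depend on the neighboring scores and through them on the entire network. This reach is the reason for using it, but it is also a weakness. Martin, Zhang, and Newman~\cite{MZN} showed that one hub can draw a finite share of the weight of the vector onto itself and its neighbors (see also~\cite{Goltsev}). They sought a measure that would reproduce eigenvector centrality where it works well and yet would not localize. Their proposal, based on the nonbacktracking matrix, removes the transition from their hub model but, as they observed, can still be localized by a clique. They ended by asking for a theory of the presence or absence of localization in PageRank~\cite{BP} and its relatives.

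There are many other matrices to try. One can penalize backtracking without forbidding it~\cite{AHN}, divide by regularized degrees~\cite{QR}, or join all pairs of nodes within a given distance~\cite{ABRS}. Each device addresses a particular cause of localization. Could a sufficiently ingenious one address them all?

In this paper we answer the question for networks of bounded degree and for all nonnegative matrices that are defined by a rule of finite range and are locally irreducible. We show that such a centrality stays delocalized on all networks if and only if it is \defn{myopic}, meaning that it can be approximated uniformly from neighborhoods of bounded radius. Every other such centrality can be captured, on arbitrarily large networks, by a small attached subgraph. There are exactly two ways in which this happens. One is the familiar competition between eigenvalues. The other is a ratchet of logarithmic size that leaves the eigenvalue unchanged.

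It follows that the two aims of Ref.~\cite{MZN}, if demanded on all networks, are incompatible within this class. PageRank turns out to belong to the class and to be myopic. We also give a condition under which teleportation fails to prevent localization and, for symmetric edge weights on networks without leaves or short cycles, a version of the tradeoff that applies to each network individually.

\section{Local spectral centralities}
Localization has mostly been studied one matrix at a time. For the nonbacktracking matrix it has been found in power-law networks~\cite{PC16}, on cores and overlapping hubs~\cite{PC20}, and on dense subgraphs of tree-like networks~\cite{Timar}. Sharkey~\cite{Sharkey} analyzed the effect of small vertex cuts on eigenvector centrality, and Stephan and Massouli\'e~\cite{SM} determined how large a perturbation the distance matrix of a block model can tolerate. PageRank is known to be locally computable~\cite{GHL} and, on undirected networks, to be bounded in terms of the degree~\cite{HHL}. An impossibility theorem of a different kind, for an attacker who may copy an entire network, is due to Cheng and Friedman~\cite{CF}. Our aim is to treat all local rules together and show that the list of possible behaviors is complete.

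Fix $\Delta\ge3$. A \defn{network} is a finite connected simple graph with at least two nodes and all degrees at most~$\Delta$. The $r$-ball around a node is the rooted subgraph induced by the nodes within distance~$r$ of it.

A \defn{local rule} of range $R$ assigns to each network a nonnegative matrix~$\mat{M}$ indexed by \defn{states}. A state located at node~$i$ is a list of boundedly many nodes of the $R$-ball around~$i$, beginning with~$i$, possibly with a label from a fixed finite set. States can thus be nodes, directed edges, short paths, or motifs. Every node has at least one state, and we require the following.

(i) \textit{Locality.} The states at $i$ and their rows of $\mat{M}$ are determined by the $R$-ball around~$i$, in a way that respects isomorphisms. The nonzero elements of these rows involve only states whose nodes lie in that ball.

(ii) \textit{Local irreducibility.} From any state at $i$ one can reach any state at $i$ or at a neighbor of~$i$ by a nonempty sequence of nonzero matrix elements, through states located within distance $R$ of~$i$.

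By the Perron--Frobenius theorem, the matrix of a network $G$ has a leading eigenvalue $z(G)$ and a positive eigenvector~$x$, unique up to scale, with $\mat{M}x=z(G)x$. The \defn{centrality} $x_i$ is the sum of $x(s)$ over the states $s$ at~$i$. Unless stated otherwise $\sum_ix_i=1$.

The letters $C,c$ denote positive constants depending only on the rule and~$\Delta$, any further dependence being indicated, and $u\asymp v$ means $cv\le u\le Cv$. The distance between states, nodes, or edges is the least distance between the nodes where they are located.

We call the centrality \defn{myopic} if $x_i\asymp1/n$ on all $n$-node networks and, for every $\epsilon>0$, there is a radius $L$ such that
\begin{equation}
\bigl|x_i/x_j-x'_{i'}/x'_{j'}\bigr|\le\epsilon
\end{equation}
whenever nodes $i,j$ of one network have $L$-balls isomorphic to those of nodes $i',j'$, respectively, of the same or another network.

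To \defn{attach} a connected graph $F$ at an edge $a$ of a host network, we put a new node in the middle of $a$ and join it to $F$ by a single edge, respecting the degree bound. We say that $F$ \defn{captures} the centrality of an $n$-node host if $F$ has a node $o$ such that, in the combined network,
\begin{equation}
\sum_{i:\,d(i,o)\ge L}x_i\le C\bigl(\theta^L+1/n\bigr)\quad\mbox{for all }L,
\label{eq:capture}
\end{equation}
with $C$ and $\theta<1$ independent of the host. The inverse participation ratio $S=\sum_ix_i^4/(\sum_ix_i^2)^2$ then stays bounded away from zero as $n\to\infty$.

A rule may recognize a small network in its entirety and give it any eigenvalue it likes, so we compare eigenvalues only on networks where this cannot happen. Call an edge a \defn{shortcut} if it lies on a cycle but on no cycle of length $2R+1$ or less. Let $\cG$ be the set of networks with at least one shortcut, and let $z^*=\sup_{G\in\cG}z(G)$.

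\begin{theorem}
\label{thm:main}
Every local rule is of exactly one of the following types.

\textup{(A)} The eigenvalue is not constant on $\cG$. For each $\epsilon>0$ there is one finite graph $F$ that, attached at a suitable edge, captures the centrality of every network with $z(G)\le z^*-\epsilon$, the constants in Eq.~\eqref{eq:capture} depending on~$\epsilon$. For small $\epsilon$ there are arbitrarily large such networks.

\textup{(B)} The eigenvalue is constant on $\cG$, and the centrality of every $n$-node network in $\cG$ is captured by a graph of at most $C\log n$ nodes attached at a suitable edge. Conversely, $k$ nodes attached to a network in $\cG$ receive total centrality at most $C^k\max_ix_i$, where $x$ is the centrality of the host alone.

\textup{(C)} The eigenvalue is constant on $\cG$, and the centrality is myopic on all networks.

\noindent Type \textup{B} does not occur if $\mat{M}$ is symmetric.
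\end{theorem}

In particular, either $S=\Ord(1/n)$ on all networks or $S$ is of order one on arbitrarily large ones. The converse in (B) shows that logarithmic size is necessary whenever $\max_ix_i$ decays as a power of~$n$. The main difficulty is to show that a rule not of type A or B must be myopic.

\subsection{Examples}
The adjacency matrix and the three modifications named in the introduction, at fixed positive values of their parameters, are local rules. Each has different eigenvalues on a long cycle and on a 3-regular network without short cycles, so each is of type~A. The strict nonbacktracking matrix satisfies (i) but not~(ii), and we treat it separately in Section~\ref{sec:A}.

For the adjacency matrix $z^*=\Delta$, and the leading eigenvector $v$, normalized to unit length, satisfies
\begin{equation}
\Delta-z=\sum_{\mathrm{edges}\ ij}(v_i-v_j)^2+\sum_i(\Delta-k_i)v_i^2,
\label{eq:energy}
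\end{equation}
where $k_i$ is the degree. Whatever we attach to a $\Delta$-regular host, the Rayleigh bound gives $\Delta-z\le2/n$, so $v$ varies too slowly to localize. Some restriction on the host in (A) is therefore needed.

Equation~\eqref{eq:energy} also shows that the two aims of Ref.~\cite{MZN} conflict. Take $k$ cliques of $\Delta+1$ nodes, delete an edge from each, and join them in a row so that all degrees are $\Delta$ except at two end nodes. A sinusoidal trial vector gives $\Delta-z\le C/k^2$. Hence $v\le C/k$ at the end nodes and, by the Cauchy--Schwarz inequality, $v\le C/\sqrt{k}$ everywhere. Eigenvector centrality is thus delocalized, with $S=\Ord(1/n)$, but its largest and smallest values differ by a factor of at least $c\sqrt{k}$. A local rule that matches it on these networks, even up to a bounded factor, is not myopic and so can be captured.

For an example of type~B, let $\Delta\ge4$ and take the stationary distribution of a random walk that gives double weight to neighbors of higher degree than the current node. The eigenvalue is always~1. On a tree containing a long path with degrees $2,3,4,2,3,4,\ldots$, detailed balance shows that the centrality doubles in each period, which excludes type~C.

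The ordinary random walk gives the degree and is of type~C. So is PageRank with damping factor $0<\sigma<1$, although its usual matrix is not local. Let a walker with the ordinary transition matrix $\mat{W}$ carry a token of value $2$ or $1/(2\Delta)$. On arriving at a node of degree~$k$, with probability $1-\sigma$ it draws a fresh token with mean value~$1/k$. Let $\mat{M}$ be the transposed transition matrix of this process, conjugated by the diagonal matrix of token values. This is a local rule, and by reversibility of the walk
\begin{equation}
x_i\propto\sum_{t\ge0}\sigma^t\sum_j\frac{k_i}{k_j}[\mat{W}^t]_{ij}
=\sum_{t\ge0}\sigma^t\sum_j[\mat{W}^t]_{ji}.
\end{equation}
The second expression is PageRank, and the first shows that $x_i\asymp1/n$, so the type is~C.

A variant shows why we assume~(ii). If the token is redrawn at every node of degree other than~2 and nowhere else, the centrality remains of order $1/n$. However, it varies by a fixed factor along the interior of an arbitrarily long dangling path, so it is neither localized nor myopic.

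\subsection{Basic estimates}
There are finitely many $R$-balls, so $z(G)$ and the nonzero elements of $\mat{M}$ are of order one. If $y\ge0$ and $\mat{M}y\le zy+\delta$ at a state~$s$, with $z\le C$, then $y(t)\le C[y(s)+\delta]$ whenever $M(s,t)>0$. Chaining such steps by (ii) gives a \defn{Harnack inequality}: if $y\ge0$ within distance $r+2R$ of a node and $\mat{M}y\le zy+\delta$ within distance $r+R$, then
\begin{equation}
y(t)\le C_r[y(s)+\delta]
\end{equation}
for all $s,t$ within distance~$r$. The same holds for $\mat{M}^T$.

Given a positive solution of $\mat{M}h=zh$, the \defn{$h$-chain} is the irreducible Markov chain with transition probabilities
\begin{equation}
P(s,t)=\frac{M(s,t)h(t)}{zh(s)}.
\end{equation}
Its steps have length at most $R$ and its nonzero transition probabilities are at least~$c$, so $\mat{P}$ also obeys the Harnack inequality. If $y$ solves the same equations as $h$ on a set of states~$U$, then $f=y/h$ is harmonic there, meaning that $\mat{P}f=f$. If moreover $f$ is bounded and the chain is certain to leave~$U$, then each value of $f$ on $U$ is an average of its values at the points of exit. We call this the \defn{maximum principle}. For the standard facts about Markov chains that we use, see Ref.~\cite{LP}.

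Attaching a graph at an edge $a$ does not affect the states farther than $R$ from~$a$, or their rows. In particular, the equations at states farther than $2R$ from $a$ are unchanged and involve only unaffected states.

Finally, suppose $ij$ is a shortcut of $G$. Take $k$ copies of $G$ without this edge and join node $i$ of each copy to node $j$ of the next, cyclically. The cycles of an $R$-ball are generated by cycles of length at most $2R+1$, none of which uses~$ij$, so this \defn{cyclic cover} has the same $R$-balls as~$G$. It belongs to $\cG$, and the eigenvector of $G$ lifts to it. Hence every eigenvalue attained on $\cG$ is attained by arbitrarily large members of~$\cG$.

\section{Localization by a subgraph of bounded size}
\label{sec:A}
We first prove the claim made in~(A). The mechanism is the one known from hubs and cliques~\cite{MZN,Sharkey,Timar}. Two points need care for a general rule: attaching a subgraph may lower its eigenvalue, and a nonsymmetric host may amplify what it receives.

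Choose $F_0\in\cG$ with eigenvalue $z_0\ge z^*-\epsilon/6$ and a large number $n_0$ of nodes. Let $h$ be its eigenvector and $\pi$ the stationary distribution of the $h$-chain. By averaging, there is an edge $b$ such that the set $Z$ of states within distance $2R$ of $b$ has $\pi(Z)\le C/n_0$. Let $F$ be $F_0$ with a new node in the middle of~$b$, through which it will be attached.

Let $z',x'$ be the eigenvalue and eigenvector when $F$ is attached to any host. On the states of $F_0$ put $f=x'/h$ at distances greater than $R$ from~$b$, and give $f$ at the remaining states one of the values it takes at distance $R+1$. Then $\mat{P}f=(z'/z_0)f$ outside~$Z$, and $\mat{P}f\le Cf$ on $Z$ by the Harnack inequality. Jensen's inequality and stationarity give
\begin{equation}
0\le\sum_s\pi(s)\log\frac{\mat{P}f(s)}{f(s)}
\le[1-\pi(Z)]\log\frac{z'}{z_0}+C\pi(Z).
\end{equation}
For large $n_0$ we therefore have $z'\ge z^*-\epsilon/3$, whatever the host.

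Now let $\mat{M},z,x$ refer to a host with $z\le z^*-\epsilon$. Put $z_1=z^*-2\epsilon/3$ and
\begin{equation}
\kappa(t)=\sum_{k\ge0}z_1^{-k}\sum_sM^k(s,t).
\end{equation}
Since $\sum_t\kappa(t)x(t)=z_1/(z_1-z)$, some state has $\kappa\le C/\epsilon$. Attach $F$ at an edge $a$ incident to its node, and let $Y$ be the set of states of the host within distance $2R$ of~$a$. As $\mat{M}^T\kappa\le z_1\kappa$, we have $\kappa\le C/\epsilon$ throughout~$Y$.

Let $m\le1$ be the largest value of $x'$ on $F$ or within distance $2R$ of~$a$. Iterating the eigenvector equation until it reaches $Y$ gives, for host states $s\notin Y$,
\begin{equation}
x'(s)\le m\sum_{k\ge1}(z')^{-k}\sum_{t\in Y}M^k(s,t),
\label{eq:iterate}
\end{equation}
the remainder vanishing because $z'>z$. If $d(s,a)\ge L>2R$, only terms with $k\ge L/R-2$ contribute, so
\begin{equation}
\sum_{s:\,d(s,a)\ge L}x'(s)\le m\Bigl(\frac{z_1}{z'}\Bigr)^{L/R-2}\sum_{t\in Y}\kappa(t).
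\label{eq:tail}
\end{equation}
Since $F$ has bounded size, Eq.~\eqref{eq:capture} follows. If the eigenvalue is not constant on~$\cG$, cyclic covers supply arbitrarily large hosts, and (A) is proved.

Equation~\eqref{eq:tail} does not itself use~(ii), and $\kappa$ is bounded whenever $z_1$ exceeds the column sums of the host's matrix by a fixed amount. It therefore applies to the strict nonbacktracking matrix too. A host of maximum degree $d$ has column sums at most $d-1$, while an attached clique of $d+2$ nodes (if $\Delta$ allows one) forces $z'\ge d$~\cite{MZN}, and so captures the centrality.

\subsection{Tree-like networks}
The hosts one cares about might conceivably all have eigenvalue close to~$z^*$. For symmetric edge weights on tree-like networks, this forces the ratios of neighboring centralities on those very hosts to be nearly local.

Define the \defn{type} $T$ of a directed edge $(i,j)$ to be the isomorphism class of the ordered pair of rooted trees formed by the nonbacktracking walks of length at most $R$ that start at $i$ and at $j$ and do not begin along the edge. The number of types is bounded.

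\begin{theorem}
\label{thm:tree}
Suppose a local rule has one state per node, and $\mat{M}$ is symmetric and vanishes between distinct nonadjacent nodes. Let $G$ have minimum degree at least~$2$ and no cycle of length $2R+1$ or less, and let $v$ be its leading eigenvector of unit length. Then there are numbers~$\mu_T$, one for each type, such that
\begin{equation}
\sum_T\sum_{(i,j)\in T}(v_j-\mu_Tv_i)^2\le C\,[z^*-z(G)].
\label{eq:tree}
\end{equation}
\end{theorem}

Thus on such a network either the ratio of centralities across an edge is a function of its type, up to total squared error~$\epsilon$, or the centrality is captured by a graph whose size depends only on $\epsilon$ and the rule.

\begin{proof}
We rewire edges while preserving their types, as in the colored configuration model~\cite{BC}. Let $\bar T$ be the reverse of the type~$T$, let $M_T$ be the matrix element on edges of that type, and put $X_T=\sum_{(i,j)\in T}v_i^2$.

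Take $N$ copies of $G$ and give node $i$ of the $k$th copy the value $v_i/\sqrt{k}$. This vector has squared length $\log N+\Ord(1)$, where error terms may depend on~$G$. Cut every edge $ij$ into two stubs, the one at $i$ having the type of $(i,j)$ and the value of its node. For $u\ge N^{-1/2}$ the number of stubs of type $T$ with value at least $u$ is $X_T/u^2-\Ord(1)$. Hence the $p$th largest value is at least $[X_T/(p+\Ord(1))]^{1/2}$, for $p$ up to a fixed fraction of~$N$.

Join the $p$th stub of type $T$ to the $p$th of type~$\bar T$, or join consecutive stubs in pairs if $T=\bar T$. By induction on depth, the tree behind each stub is unchanged up to depth~$R$. The resulting multigraph has a finite cover without cycles of length $2R+1$ or less, as every finite multigraph does. The components of this cover belong to~$\cG$, and their matrix elements are those inherited from~$G$. Using our values as a trial vector and letting $N\to\infty$, we obtain
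\begin{equation}
z^*\ge\sum_iM_{ii}v_i^2+\sum_TM_T\sqrt{X_TX_{\bar T}}.
\end{equation}
Subtracting $z(G)=\sum_{ij}M_{ij}v_iv_j$ and setting $\mu_T=(X_{\bar T}/X_T)^{1/2}$ gives
\begin{equation}
z^*-z(G)\ge\sum_T\frac{M_T}{2\mu_T}\sum_{(i,j)\in T}(v_j-\mu_Tv_i)^2.
\end{equation}
As $R$-balls are trees, (ii) implies $M_T\ge c$, and $\mu_T\asymp1$ by the Harnack inequality.
\end{proof}

\subsection{Teleportation}
Another remedy suggested in Ref.~\cite{MZN}, following~\cite{ACBL}, is to add $\tau/N$ to every element of the matrix, where $\tau>0$ is fixed and $N$ is the number of states. Write $\zeta(G)>z(G)$ for the resulting leading eigenvalue.

\begin{theorem}
\label{thm:teleport}
For any local rule and any $\tau,\epsilon>0$ there is a finite graph $F$ such that every network with $\zeta(G)\le z^*-\epsilon$ has an edge at which attaching $F$ gives $F$ a share at least $c_{\tau,\epsilon}>0$ of the centrality computed with teleportation.
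\end{theorem}

\begin{proof}
Choose $F$ and $a$ as above, with $F$ large enough that the number of states does not decrease. Write $\zeta=\zeta(G)$. The new eigenvalue satisfies $\zeta'\ge z'\ge\zeta+2\epsilon/3$. For the new eigenvector of unit sum, Eq.~\eqref{eq:iterate} holds with the extra term $(\tau/N)[(\zeta'\mat{I}-\mat{M})^{-1}\mat{1}](s)$. The eigenvector equation of the host says that
\begin{equation}
\frac{\tau}{N}\sum_{k\ge0}\zeta^{-k-1}\,\mat{1}^T\mat{M}^k\mat{1}=1,
\end{equation}
so the extra terms sum to at most $\zeta/\zeta'$. Summing over all states gives $1\le\zeta/\zeta'+C_\epsilon m$, and so $m\ge c_\epsilon$. The Harnack inequality transfers this bound to a state of~$F$.
\end{proof}

For the adjacency matrix $\zeta(G)\le z(G)+\tau$, so teleportation fails to protect any host with $z(G)+\tau\le\Delta-\epsilon$. For PageRank the local part of the matrix has $z^*=\sigma$ while $\zeta=1$, and the hypothesis is never met.

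\section{Localization by ratchets}
From now on the eigenvalue is constant on~$\cG$, and we scale $\mat{M}$ so that it equals~1. No subgraph can now win a competition of eigenvalues. To study such rules we measure the eigenvector with long dangling paths, rather as a conductor is measured with voltage probes~\cite{Buttiker}.

A long cycle belongs to $\cG$. Its eigenvector lifts to a positive solution $\psi$ of $\mat{M}\psi=\psi$ on the infinite path, invariant under translations and reflections. (By locality, the rule is defined on infinite graphs too.)

\begin{lemma}
\label{lem:flat}
Suppose $G\in\cG$ contains a path with nodes at positions $0,\ldots,\ell$, whose edges are bridges and whose interior nodes have degree~$2$. For $p\ge R$, the values of $x/\psi$ at positions from $p$ to $\ell-p$ agree to within a factor $1+C\theta^p$, where $\theta<1$ depends only on the rule and~$\Delta$.
\end{lemma}

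\begin{proof}
We use the classical passage from a Harnack inequality to decay of oscillations~\cite{Moser}. One side of the path, say the side beyond~$\ell$, contains a shortcut. Glue this side together with the path to its mirror image at position~0. The result belongs to~$\cG$, so its eigenvector $y$ has eigenvalue~1, and $y$ is symmetric under the reflection.

Let $m_p$ and $M_p$ be the minimum and maximum of $x/y$ over all states at or beyond position~$p$, including the far side. For $2R\le p\le\ell-R$ the maximum principle shows that both are attained at positions in $[p,p+R)$. In particular $M_{2R}\le Cm_{2R}$. Put $p'=p+3R\le\ell-R$ and apply the Harnack inequality near $p'$ to the nonnegative solutions $x-m_py$ and $M_py-x$. We get
\begin{align}
M_{p'}-m_p&\le C(m_{p'}-m_p),\nonumber\\
M_p-m_{p'}&\le C(M_p-M_{p'}).
\end{align}
Adding these shows that $M_p-m_p$ shrinks by a factor $(C-1)/(C+1)$ from $p$ to~$p'$.

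The same argument applies to $y/\psi$ on the positions from $p-\ell$ to $\ell-p$ of the doubled path, because by symmetry its extremes are attained at the right-hand end. Multiplying the two ratios proves the claim for large~$p$. The Harnack inequality then covers bounded~$p$.
\end{proof}

A \defn{probed network} $\Gamma$ is a network from which hang finitely many infinite paths, at least one, called \defn{leads}. A \defn{closure} of $\Gamma$ of depth $\ell$ is any member of $\cG$ obtained by cutting each lead after an even number $\ell$ of edges and gluing a separate finite graph to each cut end at a single node. Long cycles, for instance, will do.

\begin{lemma}
\label{lem:probe}
On a probed network, $\mat{M}h=h$ has a positive solution, unique up to scale, and the $h$-chain is recurrent. Along each lead $h/\psi$ tends to a positive limit, its \textup{reading}, and is within a factor $1+C\theta^p$ of it at positions $p\ge R$. For any sequence of closures with depths tending to infinity, the ratios of the centralities at the midpoints of the leads tend to the ratios of the readings.
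\end{lemma}

\begin{proof}
Normalize the eigenvectors of the closures at a fixed state~$s_0$. By the Harnack inequality any subsequence has a further subsequence converging pointwise to a positive solution~$h$. Lemma~\ref{lem:flat} gives the statements about leads and midpoints for this subsequence. It remains to prove recurrence, since a recurrent chain has no nonconstant positive harmonic functions and uniqueness follows.

Let $q(s)$ be the probability that the $h$-chain started at $s$ reaches~$s_0$. Beyond some position $p_0$ on a lead, $qh/\psi$ is positive and harmonic for the $\psi$-chain. Take a state at a distant position $p$ and its mirror image about~$p$. By symmetry, from one of these two states the $\psi$-chain leaves the interval $(p_0,2p-p_0)$ at its near end with probability at least~$\frac12$. Thus $qh/\psi$ is bounded below at this state, independently of~$p$, and by the Harnack inequality at all states at position~$p$. Since $h/\psi$ is bounded, $q$ is bounded away from zero on all of~$\Gamma$, which implies $q=1$.
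\end{proof}

We say that the rule has a \defn{ratchet} if some probed network has two leads with different readings. Such a rule is of type~B, as follows.

By Lemma~\ref{lem:probe} there are $\gamma>1$ and a large depth $\ell$ such that, in every closure of depth~$\ell$, the centrality at the midpoint of the high lead is at least $\gamma$ times that at the midpoint of the low lead. Arrange $k$ truncated copies of the probed network in a row, with the high lead of each copy serving as the low lead of the next. Attach the first low lead to a host $G\in\cG$ at an edge incident to its most central node, and close all remaining leads with long cycles. The result is a closure of every one of the copies, so its eigenvector $x'$ grows by a factor of at least $\gamma$ from each midpoint to the next.

The host has eigenvalue~1 both before and after the attachment. Hence $x'/x$ is harmonic on the host beyond distance $2R$ from the attachment, and the maximum principle and Harnack inequality give
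\begin{equation}
x'_i/x_i\asymp x'_j/x_j
\label{eq:host}
\end{equation}
for all nodes $i,j$ of the host. By our choice of edge, the host then has total centrality at most $Cn$ times that of the first midpoint, and so at most $Cn\gamma^{-k}$. The $j$th copy has total centrality at most $C\gamma^{j-k}$. Taking $k=\lceil2\log n/\log\gamma\rceil$ gives Eq.~\eqref{eq:capture}.

Equation~\eqref{eq:host} holds for any attached graph and implies $x'_i\le Cx_i$ on the host. The centrality changes by a bounded factor across each edge, so $k$ attached nodes receive at most $C^k\max_ix_i$. This completes the proof of~(B).

A symmetric rule has no ratchet. If it had one, a ring of copies would belong to $\cG$ and give a periodic positive solution $y$ on the doubly infinite row. A limit of finite rows would give a second positive solution, growing geometrically. The $y$-chain would then have a nonconstant positive harmonic function. But this chain is reversible with bounded conductances $y(s)M(s,t)y(t)$, and infinitely many disjoint cutsets of bounded size separate any state from infinity. By the Nash-Williams criterion~\cite{LP} it is recurrent, a contradiction.

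\section{Myopia}
It remains to show that a rule with constant eigenvalue and no ratchet is myopic. This is similar in spirit to Liv\v{s}ic's theorem in dynamics~\cite{Livsic}, where the absence of gain around closed orbits yields a continuous potential. Here, however, a probe changes the matrix by an amount of order one and might disturb the eigenvector arbitrarily far away. We have to rule out such disturbances.

On each probed network we normalize $h$ so that all readings equal~1. For an edge $a$ of~$\Gamma$, let $\Gamma^a$ be $\Gamma$ with one more lead attached at~$a$, and let $h^a$ be its solution. (If $a$ lies on a lead, that lead is now taken to begin farther out.) The disturbance caused by the new probe is
\begin{equation}
f_a=h^a/h,
\end{equation}
defined at distances greater than $R$ from~$a$. It is bounded, harmonic beyond distance~$2R$, and tends to~1 along the old leads. By the maximum principle it lies between its extremes on the layer $R<d\le2R$, which are comparable, so $f_a\asymp1$. Since $h^a\asymp1$ near $a$ by Lemma~\ref{lem:probe}, and $a$ is arbitrary,
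\begin{equation}
h\asymp1
\end{equation}
at all states of all probed networks.

We will use the fact that a bounded harmonic function has plateaus.

\begin{lemma}
\label{lem:plateau}
Given $r$ and $\delta>0$ there are $L$ and $\delta'>0$ with the following property for every $h$-chain. Suppose $0\le f\le C$ within distance $L$ of a state~$s$, and $|\mat{P}f-f|\le\delta'$ within distance $L-R$. Then within distance $L$ of $s$ there is an $r$-ball on which $f$ varies by at most $\delta$ and $f\ge f(s)-\delta$. The same is true with $f\le f(s)+\delta$.
\end{lemma}

\begin{proof}
Let $m(k)$ be the maximum of $f$ within distance $k$ of~$s$. It is nondecreasing and bounded, so for some $k$, with $k'=k+r+2R\le L$, we have $m(k')-m(k)\le C_r/L$. Apply the Harnack inequality to $m(k')-f$ around a state where $m(k)$ is attained. For the last claim use $C-f$.
\end{proof}

\subsection{Two probes}
The next lemma says that if two probes disturb one another almost uniformly, and one of them sits near an extreme of the other's distant disturbance, then that extreme is close to~1.

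\begin{lemma}
\label{lem:two}
Let $r\ge4R$ and let $a,b$ be edges of a probed network at distance greater than $10r$. Let $m$ be either the supremum or the infimum of $f_a$ over the states farther than $r-R$ from~$a$. Suppose that $f_b$ varies by at most $\delta$ within distance $r$ of~$a$. Suppose also that within distance $3R$ of~$b$, the function $f_a$ varies by at most $\delta$ and is within $\eta$ of~$m$. Then
\begin{equation}
|m-1|\le C\eta+C_r\delta,
\end{equation}
where $C$ does not depend on~$r$.
\end{lemma}

\begin{proof}
Here $\Ord(\delta)$ may depend on~$r$. Let $\alpha$ be a value of $f_a$ at an end of $b$, and $\beta$ a value of $f_b$ at an end of~$a$. Let $h^{ab}$ be the solution with both probes present.

\textit{Superposition.} On $\Gamma^{ab}$ define
\begin{equation}
w=h^a/\alpha+h^b/\beta-h
\end{equation}
at the states of $\Gamma$ farther than $R$ from both edges. Put $w=h^a/\alpha$ at the remaining states near $a$ and on its lead, and $w=h^b/\beta$ at those near $b$ and on its lead. Near $a$ we have $h^b/\beta-h=\Ord(\delta)$, and similarly near~$b$. So $\mat{M}w-w$ vanishes except on finite sets $E_a,E_b$ of states within distance $2R$ of the two edges, where it is~$\Ord(\delta)$.

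The bounded function $u=w/h^{ab}$ is thus harmonic off $E_a\cup E_b$, and by recurrence attains its maximum and minimum there. If either is attained on~$E_a$, the Harnack inequality shows that $u$ varies by $\Ord(\delta)$ within distance $r$ of~$a$, and the maximum principle extends this along the lead at~$a$. Otherwise both are attained on~$E_b$, and $u$ varies by $\Ord(\delta)$ everywhere. In either case $u=1/\alpha+\Ord(\delta)$ within distance $r$ of~$a$, because $1/\alpha$ is its limit along that lead. Likewise $u=1/\beta+\Ord(\delta)$ on~$E_b$.

This has two consequences. First, on the layer $r-R<d(s,a)\le r$ we have $h^{ab}=h^a+\Ord(\delta)$, so
\begin{equation}
\frac{m}{\beta}h^b-h^{ab}=mh-h^a+\Ord(\delta).
\label{eq:layer}
\end{equation}
Second, the limit of $u$ along an old lead, which is $1/\alpha+1/\beta-1$, lies within $\Ord(\delta)$ of the interval between $1/\alpha$ and $1/\beta$. Therefore
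\begin{equation}
|\beta-1|\le C|\alpha-\beta|+\Ord(\delta).
\label{eq:between}
\end{equation}

\textit{Transfer to $b$.} Let $Y$ be the set of states within distance $r$ of~$a$. For a function $\phi$ on the layer above and $s\notin Y$, let $H\phi(s)$ be the sum over paths of states from $s$, stopped on first entering~$Y$, of the product of the matrix elements along the path times the final value of~$\phi$. Define $H^b\phi$ in the same way on~$\Gamma^b$. By recurrence these are the unique bounded solutions outside $Y$ with boundary values~$\phi$, and they are bounded by $C\max|\phi|$. We claim that for $\phi\ge0$,
\begin{equation}
H^b\phi(s')\le C\,H\phi(s)
\label{eq:transfer}
\end{equation}
for all states $s$ of $\Gamma$ and $s'$ of $\Gamma^b$ within distance $2R$ of~$b$.

To see this, split each path at its last visit to the set of states within distance $2R$ of~$b$, including the new lead in the case of~$\Gamma^b$. The last such state $t$ has $R<d(t,b)\le2R$, and from there on the paths and their weights are the same in both networks. Thus
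\begin{align}
H\phi(s)&=\sum_t\Phi(s,t)\,e_\phi(t),\nonumber\\
H^b\phi(s')&=\sum_t\Phi^b(s',t)\,e_\phi(t),
\end{align}
with the same $e_\phi\ge0$, where $\Phi$ and $\Phi^b$ are the total weights of paths avoiding~$Y$. These weights are finite, being comparable to expected numbers of visits before the chain hits~$Y$. By the Harnack inequality in each variable, the values of $\Phi$ occurring here are all comparable to a single number~$\Phi_0$, and those of $\Phi^b$ to a number~$\Phi_0^b$, with constants independent of~$r$. Now take $\phi=h$. Since $Hh=h\asymp1$ and $H^bh\asymp H^bh^b=h^b\asymp1$, we find $\Phi_0\asymp\Phi_0^b$, which proves Eq.~\eqref{eq:transfer}.

\textit{Conclusion.} By the choice of~$m$, the function $\phi=mh-h^a$ has a single sign on the layer, and near $b$ we have $|H\phi|=|mh-h^a|\le C\eta$. Equations~\eqref{eq:layer} and~\eqref{eq:transfer} therefore give
\begin{equation}
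\bigl|m/\beta-h^{ab}/h^b\bigr|\le C\eta+\Ord(\delta)
\end{equation}
near~$b$. By the maximum principle this persists along the lead at~$b$, where $h^{ab}/h^b\to1$. Hence $|m-\beta|\le C\eta+\Ord(\delta)$. Together with $|m-\alpha|\le\eta$ and Eq.~\eqref{eq:between}, this proves the lemma.
\end{proof}

\subsection{Probed networks}
Let $K_L$ be the supremum of $h(s)/h'(s')$ over all pairs of probed networks and all states $s,s'$ that correspond under an isomorphism of the $L$-balls around their nodes. For $L\ge R$ it is finite, and it decreases to a limit $K\ge1$.

\begin{lemma}
\label{lem:K}
$K=1$.
\end{lemma}

\begin{proof}
Suppose $K>1$. We will find a large region in which every probe causes a distant disturbance, and then two probes in it that contradict Lemma~\ref{lem:two}.

\textit{The region.} For $\nu=1,2,\ldots$ choose probed networks $\Gamma_\nu,\Gamma'_\nu$ with a common $2\nu$-ball and with $h/h'\ge K-1/\nu$ at a central state. On the concentric $\nu$-ball the function $K_\nu h'-h$ is nonnegative, and at the central state it tends to zero. By the Harnack inequality, $h/h'\to K$ uniformly on concentric balls whose radii tend to infinity slowly enough. Let $U_\nu$ be the concentric ball of half that radius.

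For an edge $a$ in $U_\nu$ and $L>2R$, let $D_L(a)$ be the supremum of $|\log f_a|$ and $|\log f'_a|$ over the states at distance at least $L$ from $a$ in the two networks. It is bounded and nonincreasing in~$L$, and by the maximum principle it is attained at a distance less than $L+R$.

Fix $L$ and let $\nu$ be large. The ratio $h^a/h'^a$ is harmonic within distance $L$ of $a$ and on the new lead, along which it tends to~1. So it is at most~1 at some state with distance in $[L,L+R)$. At that state $f_a/f'_a\le1/K+o(1)$. Hence, uniformly in $a\in U_\nu$,
\begin{equation}
D_L(a)\ge\tfrac12\log K-o(1).
\end{equation}

\textit{An extremal subregion.} Consider any sequence $V$ of balls $V_\nu\subset U_\nu$, defined for infinitely many~$\nu$, with radii tending to infinity. Put
\begin{equation}
D(V)=\lim_{L\to\infty}\limsup_{\nu\to\infty}\max_{a\in V_\nu}D_L(a),
\end{equation}
and let $D\ge\frac12\log K$ be the infimum over all such sequences. Given $0<\eta<D/4$, choose $V$ with $D(V)<D+\eta$, and then $r\ge4R$ such that
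\begin{equation}
D_{r-R}(a)\le D+\eta
\label{eq:upper}
\end{equation}
for all $a\in V_\nu$ and all large~$\nu$. For every $L$ there is also a radius $\rho$ such that, for large~$\nu$, every $\rho$-ball in $V_\nu$ contains an edge with $D_L(a)>D-\eta$. Otherwise the offending balls would form a sequence $V'$ with $D(V')\le D-\eta$.

Take $L$ large and apply Lemma~\ref{lem:plateau} at a state where $D_L(a)$ is attained. We conclude that for any $\delta>0$ and any radius $\rho'$ there is a radius $\rho''$ with the following property. For large~$\nu$, every $\rho''$-ball in $V_\nu$ contains an edge $a$ and a $\rho'$-ball~$W$, at distance greater than $10r$ from~$a$, on which one of $f_a,f'_a$ varies by at most $\delta$ and has a logarithm of constant sign and of modulus at least $D-2\eta$. By Eq.~\eqref{eq:upper}, its values on $W$ are within $C\eta$ of its supremum or infimum beyond distance $r-R$ from~$a$.

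Apply this property $2N$ times, each time inside the ball $W$ from the previous step, the radii having been chosen in reverse order. Let $b$ be an edge at the center of the last ball, whose radius we take to exceed~$4R$. At least $N$ of the steps concern the same network, say~$\Gamma_\nu$. Call their edges $a_1,\ldots,a_N$. These edges and $b$ are at mutual distances greater than $10r$. Each pair $a_j,b$ satisfies the hypotheses of Lemma~\ref{lem:two}, with $C\eta$ in place of~$\eta$, except perhaps the one on~$f_b$.

\textit{The last hypothesis.} Let $\omega_j$ be the variation of $f_b$ within distance $r$ of~$a_j$. Start the $h$-chain far out on a lead of~$\Gamma_\nu$, where all the $f_{a_j}$ are close to~1, and stop it when it comes within $2R$ of~$b$. Along the chain, $f_{a_j}$ is a bounded martingale until the chain is stopped or comes within $2R$ of~$a_j$. Near $b$ it differs from~1 by at least $cD$, with constant sign. Hence the chain comes within $2R$ of $a_j$ before being stopped with probability at least~$cD$.

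By (ii), there is a transition near $a_j$ across which $f_b$ changes by at least $\omega_j/C_r$. Once near~$a_j$, the chain makes this transition before being stopped with probability at least $1/C_r$. These transitions are distinct for different~$j$. But $f_b$ along the stopped chain is a bounded martingale, so the expected sum of its squared increments is at most~$C$. Therefore
\begin{equation}
\sum_{j=1}^N\omega_j^2\le C_r/D.
\end{equation}
For large $N$ some $\omega_j$ is at most~$\delta$, and Lemma~\ref{lem:two} gives $cD\le C\eta+C_r\delta$. Choosing first $\eta$ small, which fixes~$r$, then $\delta$ small, and then $N$ large, we reach a contradiction.
\end{proof}

\subsection{Finite networks}
Finally we remove the probes. Let $G$ be any network, not necessarily in~$\cG$, with eigenvalue $z$ and eigenvector~$x$. For an edge~$a$, let $h^a$ now be the solution on $G$ with a single lead at~$a$, and put $g_a=h^a/x$ at distances greater than $R$ from~$a$. For the $x$-chain,
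\begin{equation}
\mat{P}g_a=g_a/z
\label{eq:super}
\end{equation}
beyond distance~$2R$. We suppose $z\ge1$. The case $z\le1$ is the same with minima replaced by maxima and the resulting inequalities reversed.

Since $\mat{P}g_a\le g_a$, for $L>R$ the minimum of $g_a$ over distances at least $L$ from $a$ is attained at a distance less than $L+R$. As $h^a\asymp1$, every value of $x$ is at most $C$ times its values near~$a$. This holds for every~$a$, so $x_i\asymp1/n$. Rescale so that $x\asymp1$, and hence $g_a\asymp1$. Iterating Eq.~\eqref{eq:super} $k$ times from a state far from $a$ gives $z^k\asymp1$, so $z\to1$ uniformly as $n\to\infty$.

Fix $\epsilon>0$. By Lemma~\ref{lem:K} there is an $L>2R$ with $K_{L-1}\le1+\epsilon$ such that $|g_a-g_b|\le\epsilon$ at all states at distance at least $L$ from both $a$ and~$b$. If $n$ is large, $g_b$ is nearly harmonic and Lemma~\ref{lem:plateau} applies. It gives an $L'\ge L$ with the following property. For any state $s$ at distance at least $L'$ from $b$ there is an edge $a$ such that all states within $L+R$ of $a$ are at distance at least $L$ from $b$ and have $g_b\ge g_b(s)-\epsilon$.

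Then $g_a\ge g_b(s)-2\epsilon$ at distances from $a$ in $[L,L+R)$, and therefore at all distances from $L$ upward. It follows that $g_b\ge g_b(s)-3\epsilon$ at every state at distance at least $L$ from~$b$, whether near $a$ or not. Since $s$ was arbitrary, $g_b$ varies by at most $3\epsilon$ beyond distance $L'$ from~$b$.

Given nodes $i,j$ of a sufficiently large network, choose $b$ at distance at least $L'$ from both. Summing over the states at each node gives
\begin{equation}
x_i/x_j=h^b_i/h^b_j+\Ord(\epsilon),
\end{equation}
and the right-hand side is determined to within $\Ord(\epsilon)$ by the $(L-1)$-balls around $i$ and $j$ in~$G$. The finitely many smaller networks are determined entirely by a large enough ball. Thus the centrality is myopic. Since a myopic centrality cannot be captured, the three types are mutually exclusive, and Theorem~\ref{thm:main} is proved.

\section{Conclusions}
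We have classified the centralities defined on networks of bounded degree by nonnegative, locally irreducible matrices of finite range. If the leading eigenvalue varies among networks with a shortcut, a subgraph of bounded size can capture the centrality. If it does not vary, then either a ratchet of logarithmic size can do so or the centrality is myopic. The clique that defeats the nonbacktracking matrix is thus one instance of a general obstruction, which no redesign of the weights within this class can remove while keeping the measure sensitive to distant structure. PageRank escapes it, and gives up that sensitivity in doing so.

The classification concerns the worst case over networks, and does not prevent a measure from working well on a particular ensemble. Our proof also gives no rate at which the influence of distant nodes decays in the myopic case. It would be useful to know whether the decay is always exponential, as it is for PageRank. Finally, a measure that is both robust and far-sighted must abandon one of our assumptions. Matrices whose range grows with the size of the network~\cite{SM,ABRS} and recursions that are nonlinear in the scores are natural places to look.

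\end{document}
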